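# A Short Proof for Diversity Maximization in the Presence of Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-Min diversification with outliers asks for $k$ points, as far apart as possible, from a metric dataset of $n$ points in which $z$ isolated points must be avoided. Amagata (2023) proved that an outlier-free $\frac12$-approximation can be found in $O((k+z)n)$ time, and Pietracaprina, Pucci, and Zanon (2026) simplified the algorithm. Both analyses first show that furthest point retrieval collects every outlier. We give a proof that avoids this step: an optimal solution together with the outliers is a well-separated set of $k+z$ points, so the classical pigeonhole argument applies unchanged. A short additional paragraph covers Amagata's original algorithm. The same argument gives a deterministic $\frac12$-approximation from a coreset in $O(k)$ online time.

## 1 Introduction

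Max-Min diversification summarizes a set $X$ of $n$ points by $k$ of them whose smallest pairwise distance is as large as possible. The standard algorithm, GMM, repeatedly takes the point furthest from those already taken. It achieves the factor $\frac12$, which is the best possible in polynomial time unless P = NP (Ravi, Rosenkrantz, and Tayi 1994). On noisy data, however, the furthest points tend to be outliers.

Amagata (2023) therefore introduced a version of the problem in which $z$ outliers are forbidden. The main theorem of that paper (its Theorem 1) states that an algorithm called GREEDY avoids them and retains the factor $\frac12$ in $O((k+z)n)$ time. The existing proofs track inliers and outliers separately through a run of GMM. Our idea is to *add the outliers to the optimal solution* and compare GMM with this larger set. It then does not matter which kind of point GMM picks.

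**Our Contributions.**

- We give a short, self-contained proof of Amagata's theorem under its original assumptions (Theorem 1). It covers both GREEDY and the one-run version of Pietracaprina, Pucci, and Zanon (2026). For the latter, it also works with half the assumed separation of the outliers, where the key lemma of the earlier proofs is false (Remark 1).
- Amagata's second theorem claims a $\frac{1}{6(1+\epsilon)}$-approximation from a coreset in $O(kz)$ online time, with constant probability. The online routine behind this claim is known to be incorrect (Section 4.1). We prove stronger guarantees for a simpler routine with the same offline cost (Theorem 2).

## 2 Preliminary

### 2.1 Problem Definition

Let $X$ be a set of $n$ points in a metric space, where evaluating $dist(\cdot,\cdot)$ takes $O(1)$ time. For $x\in X$ and $S\subseteq X$, write

$$dist(x,S)=\min_{s\in S}dist(x,s),\qquad div(S)=\min_{s,s'\in S,\ s\ne s'}dist(s,s').$$

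Let $nn(x)=dist(x,X\setminus\{x\})$ be the nearest neighbor distance of $x$, always measured in the whole of $X$. The set $X$ is partitioned into inliers $X_{in}$ and outliers $X_{out}$, and algorithms are not told the partition.

**DEFINITION 1** (MAX-MIN DIVERSIFICATION WITH OUTLIERS). *For $2\le k\le |X_{in}|$, find a set $S^*$ of $k$ inliers that maximizes $div(S^*)$. The optimal value is denoted by $l^*$.*

We adopt the assumptions of Amagata (2023).

**ASSUMPTION 1.** *There are exactly $z$ outliers.*

**ASSUMPTION 2.** *Every outlier $x$ satisfies (i) $nn(x)>nn(x')$ for all inliers $x'$, and (ii) $nn(x)>\alpha l^*$ for a constant $\alpha\ge1$.*

We use (ii) only in its weakest form, $nn(x)>l^*$.

### 2.2 GMM

For $Y\subseteq X$ and $2\le m\le|Y|$, the algorithm $\mathrm{GMM}(Y,m)$ returns points $x_1,\dots,x_m$ of $Y$. The first is arbitrary. With $P_i=\{x_1,\dots,x_i\}$, the next point $x_{i+1}$ is one furthest from $P_i$, with ties broken arbitrarily. Maintaining $dist(y,P_i)$ for all $y\in Y$ gives a running time of $O(m|Y|)$. By the selection rule,

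$$dist(x_{i+1},P_i)\ \ge\ dist(y,P_i)\qquad\text{for all } y\in Y \text{ and } 1\le i<m. \tag{1}$$

Our only lemma is the classical guarantee of GMM (Ravi, Rosenkrantz, and Tayi 1994; see also Tamir 1991). It does not involve outliers, and we include its standard proof.

**LEMMA 1.** *If $T\subseteq Y$ and $|T|=m$, then $div(\mathrm{GMM}(Y,m))\ge div(T)/2$.*

PROOF. Let $r=div(T)/2$ and $1\le i<m$. By the triangle inequality, each point of $P_i$ is at distance less than $r$ from at most one point of $T$. As $|P_i|<|T|$, some $y\in T$ has $dist(y,P_i)\ge r$. By (1), $x_{i+1}$ is at distance at least $r$ from all earlier points. □

### 2.3 Related Work

**Amagata's Proof.** Amagata (2023) starts from two properties of GMM: its insertion distances never increase, and its output covers $X$ within a radius equal to its diversity (the anticover property). These yield a *capture lemma*, Lemma 1 of that paper, which says that $\mathrm{GMM}(X,k+z)$ contains every outlier. The outliers are then removed, and the classical guarantee is applied to a second run. Corollary 1 of that paper also shows $div(\mathrm{GMM}(X,k+z))\ge l^*/2$. Its proof has separate cases for inliers and outliers, and it relies on capture to bound the number of inliers selected.

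**The One-run Proof.** Pietracaprina, Pucci, and Zanon (2026, Theorem 1) show that the second run is unnecessary. Theirs is the closest work to ours and the simplest treatment we know. It imports the capture lemma and the two properties above, and then takes four steps:

1. It bounds the last insertion distance by $l^*$.
2. It covers $X$ by $k+z-1$ balls of that radius.
3. It shows that $z$ of these balls contain only an outlier.
4. It applies the pigeonhole principle to the other $k-1$ balls.

Our proof for their algorithm keeps one pigeonhole step, the one in Lemma 1. It needs none of the imported statements and none of steps 1–3.

**$k$-center Clustering.** GMM is also the $k$-center algorithm of Gonzalez (1985). For $k$-center with outliers, it is standard to treat the $z$ outliers as extra centers (see Ceccarello, Pietracaprina, and Pucci 2019, Equation (1)). Our use of $S^*\cup X_{out}$ is the packing counterpart of that covering idea.

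## 3 Outlier-aware Greedy Algorithm

Algorithm 1 shows both versions of GREEDY. The two-run version is Algorithm 3 of Amagata (2023), and the one-run version is due to Pietracaprina, Pucci, and Zanon (2026).

**Algorithm 1:** GREEDY$(X,k,z)$

```
C ← GMM(X, k + z)
Z ← the z points of C with the largest nn(·), ties broken arbitrarily
one-run version:  return C \ Z
two-run version:  return GMM(X \ Z, k)
```

**THEOREM 1.** *Under Assumptions 1 and 2, each version of Algorithm 1 takes $O((k+z)n)$ time and returns $k$ inliers with diversity at least $l^*/2$.*

PROOF. *One run.* By Assumption 2(ii), the $k+z$ points of $S^*\cup X_{out}$ are at pairwise distance at least $l^*$, so Lemma 1 gives

$$div(\mathrm{GMM}(X,k+z))\ \ge\ l^*/2. \tag{2}$$

There are at most $z$ outliers in $C$, and by Assumption 2(i) they all belong to $Z$. Hence $C\setminus Z$ consists of $k$ inliers, and its diversity is at least $l^*/2$ by (2).

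*Two runs.* Suppose that an outlier $y$ is not in $C$. Then $dist(y,P_i)\ge nn(y)>l^*$ throughout the first run, so (1) gives $div(C)>l^*$. This is impossible because $C$ contains $k$ inliers. Hence $Z=X_{out}$, and the claim is Lemma 1 with $Y=X_{in}$ and $T=S^*$.

*Time.* Each run of GMM costs $O((k+z)n)$. The same bound covers computing $nn$ on $C$ by $k+z$ scans of $X$ and selecting $Z$ by $z$ scans of $C$. □

The second paragraph is a direct form of Amagata's capture argument, without the monotonicity and anticover properties. For the two-run version, capture cannot be avoided, because the second run could start at a missed outlier. The one-run proof is independent of it, as the next remark shows.

**REMARK 1.** *The one-run guarantee still holds if Assumption 2(ii) is weakened to $nn(x)\ge l^*/2$, although the capture lemma then fails.*

The proof of Lemma 1 needs only that no point of $Y$ is at distance less than $r$ from two points of $T$. Take $Y=X$, $T=S^*\cup X_{out}$, and $r=l^*/2$. For two points of $S^*$, this is the triangle inequality. The only point at distance less than $r$ from an outlier is the outlier itself, which is at distance at least $r$ from every other point. Thus (2) holds, and the rest of the one-run proof is unchanged.

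To see that capture fails, let $k=2$ and $z=1$. Take three inliers at mutual distance 4, a fourth inlier at distance 2 from each of them, and an outlier at distance 3 from all four. This is a metric because all nonzero distances lie in $[2,4]$. We have $l^*=4$, and the weakened assumptions hold. Started at one of the first three inliers, $\mathrm{GMM}(X,3)$ selects exactly those three and misses the outlier.

## 4 Coreset-based Algorithm with Deterministic Guarantee

We now allow a coreset $\mathrm{GMM}(X,c)$, with $k+z\le c\le n$, to be computed offline. The goal is an online time independent of $n$.

### 4.1 The Original Online Algorithm

Theorem 2 of Amagata (2023) takes $c=O(z)$, $\alpha\ge2$, and $0<\epsilon<1$. Its online routine tries several guesses $\hat l\le 2l^*$. For each guess, it starts from a random coreset point and accepts a scanned point only if its distance to the current set lies in $[\hat l/2,\hat l]$. It returns the best set of size $k$ found.

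Pietracaprina, Pucci, and Zanon (2026) showed, by an example with $z=0$, that this routine can fail to find $k$ points. Their example adapts to any $z$ and $c$. On the real line, place at least two inliers, and as many as desired, in each of

$$[0,\,0.01],\qquad[1,\,1.01],\qquad[10,\,10.01].$$

Place the outliers at $100,200,\dots,100z$, and let $k=3$. Then $0.99\le l^*\le1.01$, and both assumptions hold with $\alpha=2$.

Every accepted point is within $2.02$ of the current set. A run starting at an outlier therefore accepts nothing, and any other run stays within at most two of the intervals. So any three points returned have diversity at most $0.01<l^*/12$, and the claimed factor $\frac1{6(1+\epsilon)}$ is attained with probability zero. The statement is thus false for the original routine, and we prove its guarantees for a replacement.

### 4.2 Putting It All Together

It suffices to remove the outliers offline and to remember the order in which GMM chose the points.

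**Algorithm 2:** PREFIX$(X,k,z,c)$

```
/* Offline */
C ← GMM(X, c), listed in order of selection
delete from C the z points with the largest nn(·)
/* Online */
return the first k points of the remaining list
```

**THEOREM 2.** *Under Assumptions 1 and 2, and for $k+z\le c\le n$, Algorithm 2 takes $O(cn)$ offline time and $O(k)$ online time. It always returns $k$ inliers with diversity at least $l^*/2$.*

PROOF. By Assumptions 1 and 2(i), no outlier survives the deletion. Only $z$ points are deleted, so the first $k$ survivors are among the first $k+z$ points selected by GMM. Their diversity is therefore at least $l^*/2$ by (2). The offline time is counted as in Theorem 1, with $c$ in place of $k+z$, and the online step reads $k$ list entries. □

**REMARK 2.** *The offline step has the same asymptotic cost as $\mathrm{GMM}(X,c)$ alone and does not use $k$. One list thus serves every $k\le c-z$ for which Assumption 2 holds.*

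## 5 Conclusion & Future Work

Isolated outliers can be added to an optimal solution without lowering its diversity. This observation reduces the analysis of the one-run algorithm to the classical pigeonhole argument for GMM. Amagata's original theorem and a corrected, stronger coreset theorem each follow in a few more lines.

The argument uses the exact number of outliers and the isolation of each one. It does not cover outliers that form small groups, or the case where only an upper bound on $z$ is known. Both are natural directions for further work.

## References

Amagata, D. 2023. Diversity Maximization in the Presence of Outliers. In *AAAI*.

Ceccarello, M.; Pietracaprina, A.; and Pucci, G. 2019. Solving k-center Clustering (with Outliers) in MapReduce and Streaming, almost as Accurately as Sequentially. *PVLDB*, 12(7): 766–778. arXiv:1802.09205.

Gonzalez, T. F. 1985. Clustering to Minimize the Maximum Intercluster Distance. *Theoretical Computer Science*, 38: 293–306.

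Pietracaprina, A.; Pucci, G.; and Zanon, S. 2026. Streaming Algorithms for Robust Max-Min Diversification. arXiv:2610.01456.

Ravi, S. S.; Rosenkrantz, D. J.; and Tayi, G. K. 1994. Heuristic and Special Case Algorithms for Dispersion Problems. *Operations Research*, 42(2): 299–310.

Tamir, A. 1991. Obnoxious Facility Location on Graphs. *SIAM Journal on Discrete Mathematics*, 4(4): 550–567.
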